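\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Br}{Br}

\begin{document}
\title{Greedy Active Learning with Proper Scores\\ Converges at the Optimal Rate for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian Estimate of Mean Proper Scores (BEMPS) acquires the label that is expected to improve a strictly proper score the most. Tan, Du and Buntine proved that, on a finite input space, BEMPS and BALD eventually identify a true model of positive prior mass. We strengthen this from convergence to convergence at the best possible rate. There are constants $A$ and $C$ such that, for every prior and every $n$, the expected excess score after $An$ greedy acquisitions is at most $C$ times that of the best adaptive strategy with $n$ labels. The result covers finite pools, finite ensembles, and real-analytic networks with compact input and weight sets, identifiable or not. It requires class probabilities bounded away from zero and a score of bounded curvature, such as the Brier or logarithmic score. We show that the first requirement cannot be dropped, and that the second characterises the scores for which BEMPS has this guarantee. On a uniform pool of $m$ inputs the best constant $C$ has order exactly $m$. The guarantee extends to batches diversified by $k$-means.
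\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ctive} learning (AL) lets a classifier choose which inputs are sent for annotation. Planning a whole sequence of queries is usually intractable, so Bayesian methods look one label ahead and maximise an acquisition function. BALD \cite{houlsby} uses the expected information about the model parameters. BEMPS, due to Tan, Du and Buntine \cite{tan21,tan23}, uses the expected gain in a strictly proper score, averaged over the inputs on which the classifier will be tested. Its two instances, CoreMSE and CoreLog, come from the Brier and logarithmic scores.

The main theorem of \cite[Theorem~III.2]{tan23} says that neither rule gets stuck forever. If there are finitely many inputs, the model is identifiable, and the true parameter has positive prior mass, then the posterior tends to a point mass at the truth. The theorem gives no rate, and it does not compare the greedy rule with a strategy that plans ahead.

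The right rate depends on the prior. The excess score can decay exponentially when there are finitely many models, it typically decays like $1/n$ when the prior has a smooth density, and a prior that mixes many scales need not follow either pattern. A worst-case bound cannot capture all these cases, and neither can a comparison with a fixed additive error. We therefore compare with $Q_n^*(\pi)$, the smallest expected excess score that any adaptive strategy can reach with $n$ labels under the prior $\pi$. Writing $Q(L_t)$ for the excess score after $t$ greedy rounds, we prove
\begin{equation}\label{eq:main}
 \E\,Q(L_{An})\le C\,Q_n^*(\pi)\qquad\text{for every prior $\pi$ and every $n\ge1$,}
\end{equation}
where $A$ and $C$ depend on neither $\pi$ nor $n$. Our contributions are the following.
\begin{enumerate}
\item \textbf{Optimal rates for every prior}: We prove \eqref{eq:main}, with explicit constants, for BEMPS with any score of bounded curvature and for BALD (Theorem~\ref{thm:main}). The model must satisfy a compactness condition and keep class probabilities away from zero. In particular, convergence is exponential for finitely many models, and $O(1/n)$ uniformly over all priors.
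\item \textbf{Networks and diverse batches}: The compactness condition holds for finite pools, finite ensembles and real-analytic networks on continuous input spaces (Proposition~\ref{prop:tame}). The theorem also applies to the $k$-means batch rule (Proposition~\ref{prop:batch}), which the analysis in \cite{tan23} does not cover.
\item \textbf{A characterisation of scores, and sharpness}: BEMPS satisfies \eqref{eq:main} on all such models if and only if its score has bounded curvature away from the boundary of the simplex (Theorem~\ref{thm:iff}). The linear growth of $C$ with the pool size cannot be improved, whatever $A$ is allowed (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Related Work}

BEMPS belongs to the family of expected loss reduction methods started by Roy and McCallum \cite{roy}. Its logarithmic instance is also known as expected predictive information gain \cite{epig}, and acquisition for general losses is developed further in \cite{huang}. We review the guarantees closest to ours.

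\textbf{Convergence:} Zhao et al.\ \cite{zhao} proved convergence for a weighted form of error reduction, and \cite{tan23} adapts their argument. Kujala \cite{kujala} proved consistency of approximately greedy information gain for arbitrary priors on compact spaces. Bect, Bachoc and Ginsbourger \cite{bect} obtained consistency of one-step uncertainty reduction under Gaussian process priors from a supermartingale property, which we also use. These consistency theorems give no rates.

\textbf{Asymptotic efficiency:} Paninski \cite{paninski} and Kujala \cite{kujala} studied the asymptotic optimality of greedy information gain in smooth models whose prior has a positive continuous density at the truth. Li and Zhao \cite{li} proved asymptotic optimality of greedy selection combined with maximum likelihood. Convergence of posterior variance minimisation to an optimal allocation is shown in \cite{pvm}. Such results identify limiting designs or constants, which ours does not. In exchange, \eqref{eq:main} holds at every budget, for every prior, and in singular models.

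\textbf{Comparison with the optimal strategy:} Golovin, Krause and Ray \cite{golovin} gave instances on which myopic value of information is far from optimal. Chen et al.\ \cite{chen} bounded the information collected by the greedy rule under a separability condition. A bound on what has been gained does not control the ratio of the remaining risks when these are small. Other label bounds concern different acquisition functions \cite{naghshvar,tosh}. The closest result in form is that of Mussmann \cite{mussmann}. For Bayesian linear regression he bounds the ratio of greedy to optimal risk, at equal budgets, by the maximum initial leverage score plus a constant. There the prior is Gaussian and the risk does not depend on the observed labels. We know of no earlier multiplicative bound on the risk of BEMPS or BALD that is uniform over priors and budgets.

\textbf{Proof techniques:} Lemma~\ref{lem:bl} is the constrained risk inequality of Brown and Low \cite{brownlow}, written for adaptive sampling. Exchanging the truth with a posterior sample, and counting the queries that are unlike earlier ones, are familiar from Russo and Van Roy \cite{russo}. Finitely generated ideals are a standard tool for analytic models \cite{watanabe}, and normalised differences of models appear in the study of mixtures \cite{gassiat}. Our main step is to apply the constrained risk inequality for the \emph{competing} strategy to two samples from the \emph{greedy} posterior at a stopping time.

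\section{Convergence Rates for Mean Proper Scores}

We first set up the Bayesian model and the assumptions on the score. We then prove the main theorem and specialise it to particular scores, batches and model families.

\subsection{Expected Loss Reduction}

Inputs lie in a measurable space $\X$ with test distribution $\mu$, and there are $K\ge2$ classes. Let $\cP\subset\R^K$ be the probability simplex and $\cP_\eta=\{p\in\cP:\min_y p_y\ge\eta\}$. A model is a jointly measurable family $f_\theta(x)=p(\cdot\,|\,\theta,x)\in\cP$, $\theta\in\Theta$. It has \emph{floor} $\eta>0$ if all its values lie in $\cP_\eta$. We write $|\cdot|$ for the Euclidean norm and, for $g:\X\to\R^K$,
\[
 \|g\|^2=\int|g(x)|^2\,\mu(dx),\qquad \|g\|_\infty=\sup_x|g(x)|.
\]

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$L_t$ & labeled data after $t$ rounds\\
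$\pi_L$, $\E_L$, $\bar f_L$ & posterior, posterior expectation, and predictor $\E_Lf_\theta$\\
$\E_\theta$ & expectation over the data when $\theta$ is the true parameter\\
$Q(L)$, $\Delta Q(x|L)$ & excess score and BEMPS acquisition function\\
$V(L)$, $W(x|L)$ & the same two quantities for the Brier score\\
$Q_n^*(\pi)$ & optimal expected excess score with $n$ labels\\
$a,b$ & curvature bounds of the score\\
$\eta$, $\Lambda$, $M(\cdot)$, $d$ & constants of the model\\
\bottomrule
\end{tabular}
\end{table}

The true parameter $\theta$ is drawn from a prior $\pi$. In each round a \emph{strategy} chooses a batch of inputs of a fixed finite size, as a measurable function of the past data and an independent random seed. Each chosen $x$ receives a fresh label from $f_\theta(x)$. As in the convergence proof of \cite{tan23}, an input may be chosen repeatedly. Let $\F_t$ be generated by the seed and the data $L_t$ of the first $t$ rounds. The law of $\theta$ given $\F_t$ is the usual posterior $\pi_{L_t}$.

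\subsection{Proper Scoring Rules}

A strictly proper score is described by its expected score function $G$, which is strictly convex \cite{gneiting}. We assume throughout that $G$ is continuous on $\cP$. For a random $Z\in\cP$ put
\[
 J_G(Z)=\E\,G(Z)-G(\E Z),\qquad \Var Z=\E|Z-\E Z|^2 .
\]
The excess score and the acquisition function of \cite{tan23} are
\begin{align*}
 Q(L)&=\int J_G\big(f_\theta(x')\big)\,\mu(dx'), &&\theta\sim\pi_L,\\
 \Delta Q(x|L)&=\int J_G\big(\bar f_{L\cup(x,y)}(x')\big)\,\mu(dx'), &&y\sim\bar f_L(x).
\end{align*}
By the tower rule and Jensen's inequality, $\Delta Q(x|L)=Q(L)-\E_yQ(L\cup(x,y))\ge0$. Hence $Q(L_t)$ is a bounded supermartingale under every strategy. We define $Q_n^*(\pi)$ as the infimum of $\E\,Q(L_n)$ over all strategies with one label per round.

For the Brier score, $G(p)=|p|^2-1$ and $J_G=\Var$. In this case we write $V$ and $W$ for $Q$ and $\Delta Q$, so that $V(L)=\E_L\|f_\theta-\bar f_L\|^2$. The logarithmic score has $G_{\log}(p)=\sum_yp_y\log p_y$, and the BALD acquisition function is $\Delta Q_I(x|L)=J_{G_{\log}}(f_\theta(x))$ with $\theta\sim\pi_L$.

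We say that $G$ has \emph{bounded curvature} on $\cP_\eta$ if, for some $0<a\le b$, both $G-a|\cdot|^2$ and $b|\cdot|^2-G$ are convex there. Then $a\Var Z\le J_G(Z)\le b\Var Z$ for $Z\in\cP_\eta$. For a model with floor $\eta$ this gives
\begin{equation}\label{eq:curv}
 aV\le Q\le bV,\qquad aW\le\Delta Q\le bW .
\end{equation}
The Brier score has $a=b=1$. The Hessian of $G_{\log}$ is $\mathrm{diag}(1/p_y)$, so the logarithmic score has $a=1/2$ and $b=1/(2\eta)$.

Let $0<\gamma\le1$. A strategy is \emph{$\gamma$-greedy} for BEMPS, or for BALD, if each batch contains a designated \emph{lead query} whose acquisition value is at least $\gamma$ times the supremum over $\X$. The rest of the batch is arbitrary. The strategy is \emph{exact} if $\gamma=1$ and the batch size is one, which is the case analysed in \cite{tan23}.

\subsection{Optimal Rates for Active Learning}

Call a model \emph{tame} if every nonzero difference $g=f_\theta-f_{\theta'}$ has $\|g\|>0$, and the normalised differences $g/\|g\|$ form a totally bounded set for $\|\cdot\|_\infty$. Examples are given in Section~\ref{sec:tame}. We use two consequences. First, there is $\Lambda<\infty$ such that all differences satisfy
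\begin{equation}\label{eq:lambda}
 \|g\|_\infty\le\Lambda\|g\|.
\end{equation}
Second, for each $\varepsilon>0$ there is a measurable partition of $\X$ into a finite number $M(\varepsilon)$ of cells such that all differences satisfy
\begin{equation}\label{eq:cells}
 |g(x)-g(x')|\le\varepsilon\|g\|\qquad\text{whenever $x,x'$ share a cell.}
\end{equation}
To obtain it, take a finite $\varepsilon/3$-net of the normalised differences, and partition $\X$ so that each member of the net varies by at most $\varepsilon/3$ on each cell. Put $d=KM(1/2)$. None of these constants involves a prior.

\begin{lemma}[Properties of greedy queries]\label{lem:query}
Consider a tame model and any prior and data $L$. Let $\theta,\theta'$ be independent draws from $\pi_L$, and let $g=f_\theta-f_{\theta'}$.
\begin{enumerate}
\item[(i)] $\int W(x|L)\,\mu(dx)\ge V(L)^2/(2d)$.
\item[(ii)] Suppose the model has floor $\eta$ and $G$ has curvature bounds $a,b$ on $\cP_\eta$. Then the lead query $x$ of a $\gamma$-greedy strategy satisfies
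\begin{equation}\label{eq:kappa}
 \E_L\big[|g(x)|\,\|g\|\big]\ge\kappa\,\E_L\|g\|^2,\qquad
 \kappa=\begin{cases}\sqrt{\gamma\eta a/(2bd)}&\text{for BEMPS,}\\ \gamma\eta/\Lambda&\text{for BALD.}\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\E_L\|g\|^2=2V$. Bayes' rule gives
\[
 \bar f_{L\cup(x,y)}-\bar f_L=\frac{\E_L[g_y(x)\,g]}{2\bar f_{L,y}(x)},
 \qquad\text{so}\qquad
 W(x|L)=\sum_y\frac{\|\E_L[g_y(x)\,g]\|^2}{4\bar f_{L,y}(x)} .
\]
A label of predictive probability zero has zero numerator and is omitted. Put $H(x)^2=\sum_y\|\E_L[g_y(x)g]\|^2$. Then $W\ge H^2/4$, and $W\le H^2/(4\eta)$ if there is a floor.

(i) The integral $\int H^2d\mu$ is the squared Hilbert--Schmidt norm of the operator $\Sigma=\E_L[g\otimes g]$ on $L^2(\mu;\R^K)$. Let $P$ be the orthogonal projection onto the functions that are constant on the cells for $\varepsilon=1/2$. Its rank is at most $d$. By \eqref{eq:cells}, $\|g-Pg\|\le\|g\|/2$, so $\|Pg\|^2\ge\frac34\|g\|^2$. Therefore
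\[
 \tfrac32V\le\E_L\|Pg\|^2=\mathrm{tr}(P\Sigma)\le\sqrt d\,\|\Sigma\|_{\mathrm{HS}},
\]
and $\int W\,d\mu\ge9V^2/(16d)\ge V^2/(2d)$.

(ii) For BEMPS, \eqref{eq:curv} and (i) give $bW(x|L)\ge\Delta Q(x|L)\ge\gamma aV^2/(2d)$. Hence $H(x)^2\ge4\eta W(x|L)\ge\kappa^2(2V)^2$. Since $H(x)$ is the norm of $\E_L[g(x)\otimes g]$, it is at most $\E_L[|g(x)|\|g\|]$.

For BALD, the curvature bounds of $G_{\log}$ give
\[
 \tfrac14\E_L|g(x')|^2\le\Delta Q_I(x'|L)\le\tfrac1{4\eta}\E_L|g(x')|^2\qquad\text{for all }x'.
\]
A supremum is at least a $\mu$-average, so $\E_L|g(x)|^2\ge\gamma\eta\,\E_L\|g\|^2$. Finally $|g(x)|^2\le\Lambda|g(x)|\|g\|$ by \eqref{eq:lambda}.
\end{proof}

The next lemma is all that we use about the competing strategy.

\begin{lemma}[Constrained risk, after \cite{brownlow}]\label{lem:bl}
Let the model have floor $\eta$. Let $\hat f$ be a predictor computed from $n$ adaptively chosen labels, and let $r(\theta)=\E_\theta\|\hat f-f_\theta\|^2$. For all $\theta,\theta'\in\Theta$, with $g=f_\theta-f_{\theta'}$,
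\[
 \|g\|^2\le2r(\theta')+2r(\theta)\exp\big(n\|g\|_\infty^2/\eta\big).
\]
\end{lemma}

\begin{proof}
The likelihood ratio of the history under $\theta'$ and $\theta$ is $\ell=\prod_{i\le n}f_{\theta',y_i}(x_i)/f_{\theta,y_i}(x_i)$. Under $\theta$, the $i$th factor has conditional second moment
\[
 1+\sum_y\frac{g_y(x_i)^2}{f_{\theta,y}(x_i)}\le1+\frac{\|g\|_\infty^2}{\eta}.
\]
Thus $\E_\theta\ell^2\le\exp(n\|g\|_\infty^2/\eta)$. By the triangle and Cauchy--Schwarz inequalities,
\[
 \|g\|\le\E_{\theta'}\|\hat f-f_{\theta'}\|+\E_\theta\big[\ell\,\|\hat f-f_\theta\|\big]
 \le\sqrt{r(\theta')}+\sqrt{r(\theta)\,\E_\theta\ell^2}.
\]
Squaring gives the claim.
\end{proof}

\begin{theorem}[Optimal convergence rate of active learning]\label{thm:main}
Consider a tame model with floor $\eta$, and a score with curvature bounds $a,b$ on $\cP_\eta$. Take $\kappa$ from \eqref{eq:kappa}, and set
\[
 M=M(\kappa/4),\qquad
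 A=M\left\lceil\frac{64\Lambda^2(K+2\log_2M)}{\eta\kappa^2}\right\rceil,\qquad
 C=\frac{12\,b\Lambda}{a\kappa}.
\]
For every prior $\pi$ and every $n\ge1$, every $\gamma$-greedy strategy for BEMPS or for BALD satisfies
\[
 \E\,Q(L_{An})\le C\,Q_n^*(\pi).
\]
\end{theorem}

\begin{proof}
Fix a competing strategy with $n$ labels. Let $\hat f$ be its posterior mean, let $r$ be as in Lemma~\ref{lem:bl}, and let $\bar r=\int r\,d\pi$. By \eqref{eq:curv}, the competitor's expected excess score is at least $a\bar r$. It therefore suffices to show that the greedy strategy has
\begin{equation}\label{eq:goal}
 \E\,V(L_{An})\le12\Lambda\bar r/\kappa .
\end{equation}
From here on all data belong to the greedy strategy, and $r$ is just a fixed function on $\Theta$. Put
\[
 k=An/M,\qquad\lambda=64n\Lambda^2/(\eta\kappa^2).
\]
Then $k$ is an integer and $k\ge\lambda(K+2\log_2M)$.

\emph{Step 1: a stopping time.} Let $(x_t,y_t)$ be the lead query of round $t$ and its label. Use the partition \eqref{eq:cells} with $\varepsilon=\kappa/4$. Let $\tau$ be the first $t$ for which the cell of $x_{t+1}$ already contains $k$ of $x_1,\dots,x_t$. Since $x_{t+1}$ is $\F_t$-measurable, $\tau$ is a stopping time. No cell contains more than $k$ of $x_1,\dots,x_\tau$, and $\tau\le Mk=An$ by the pigeonhole principle. Optional stopping gives
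\begin{equation}\label{eq:stop}
 \E\,V(L_{An})\le\E\,V(L_\tau).
\end{equation}

\emph{Step 2: residuals under the true parameter.} Let $e_y$ be the $y$th unit vector. For a cell $c$ and $\vartheta\in\Theta$ define
\[
 S_c(\vartheta)=\sum_{t\le\tau:\;x_t\in c}\big(e_{y_t}-f_\vartheta(x_t)\big),\qquad
 \xi(\vartheta)=\frac1k\max_c|S_c(\vartheta)| .
\]
We claim that
\begin{equation}\label{eq:mgf}
 \E_\theta\exp\big(\lambda\,\xi(\theta)^2\big)\le2\qquad\text{for every }\theta .
\end{equation}
For $u\in\R^K$, the variable $\langle u,e_y\rangle$ ranges over an interval of length at most $\sqrt2|u|$. By Hoeffding's lemma, the process
\[
 j\mapsto\exp\sum_{t\le j:\;x_t\in c}\Big(\langle u,e_{y_t}-f_\theta(x_t)\rangle-\tfrac14|u|^2\Big)
\]
is a supermartingale under $\theta$. Stopping it at $\tau$ gives $\E_\theta e^{\langle u,S_c(\theta)\rangle}\le e^{k|u|^2/4}$. Take $u=\zeta/\sqrt k$ and average over a standard Gaussian $\zeta\in\R^K$. This yields
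\[
 \E_\theta\,e^{|S_c(\theta)|^2/(2k)}\le\E\,e^{|\zeta|^2/4}=2^{K/2}.
\]
Summing over cells, $\E_\theta e^{k\xi(\theta)^2/2}\le M2^{K/2}$. As $2\lambda/k\le1$, Jensen's inequality bounds the left side of \eqref{eq:mgf} by $(M2^{K/2})^{2\lambda/k}\le2$.

\emph{Step 3: a second parameter.} Given $\F_\tau$, draw $\theta'$ from $\pi_{L_\tau}$ independently of the true parameter $\theta$. Then $\theta$ and $\theta'$ are conditionally independent with the same law. So the joint law of $\theta$, $\theta'$ and the stopped history is unchanged when the two parameters are swapped. In particular $\theta'$ has marginal law $\pi$.

Let $g=f_\theta-f_{\theta'}$, and let $\Gamma$ be the event $\{|g(x_{\tau+1})|\ge\kappa\|g\|/2\}$. Apply \eqref{eq:kappa} at time $\tau$, take expectations, and use \eqref{eq:lambda} on $\Gamma$:
\[
 \kappa\,\E\|g\|^2\le\E\big[|g(x_{\tau+1})|\,\|g\|\big]\le\frac\kappa2\,\E\|g\|^2+\Lambda\,\E\big[\|g\|^21_\Gamma\big].
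\]
Since $\E\|g\|^2=2\,\E V(L_\tau)$, we obtain
\begin{equation}\label{eq:cone}
 \E\,V(L_\tau)\le\frac\Lambda\kappa\,\E\big[\|g\|^21_\Gamma\big].
\end{equation}

\emph{Step 4: comparison with the competitor.} Let $c$ be the cell of $x_{\tau+1}$. It contains exactly $k$ earlier lead queries, and at each of them $g$ is within $\kappa\|g\|/4$ of $g(x_{\tau+1})$. On $\Gamma$, therefore,
\[
 |S_c(\theta')-S_c(\theta)|=\Big|\sum_{t\le\tau:\;x_t\in c}g(x_t)\Big|\ge\frac{k\kappa\|g\|}4 .
\]
Thus on $\Gamma$ at least one of $\xi(\theta)$ and $\xi(\theta')$ is at least $\kappa\|g\|/8$. Let $\Gamma'=\{\xi(\theta)\ge\kappa\|g\|/8\}$. The symmetry in Step~3 gives $\E[\|g\|^21_\Gamma]\le2\,\E[\|g\|^21_{\Gamma'}]$. On $\Gamma'$ we have
\[
 n\|g\|_\infty^2/\eta\le n\Lambda^2\|g\|^2/\eta\le\lambda\,\xi(\theta)^2 .
\]
Lemma~\ref{lem:bl} holds for every pair of parameters, so it can be applied to the random pair $(\theta,\theta')$. Together with \eqref{eq:mgf} it gives
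\[
 \E\big[\|g\|^21_{\Gamma'}\big]\le2\,\E\,r(\theta')+2\int r(\theta)\,\E_\theta e^{\lambda\xi(\theta)^2}\,\pi(d\theta)\le6\bar r .
\]
Hence $\E[\|g\|^21_\Gamma]\le12\bar r$. With \eqref{eq:stop} and \eqref{eq:cone}, this proves \eqref{eq:goal}.
\end{proof}

The theorem needs neither identifiability nor an atom at the truth. Any decay that some strategy achieves under $\pi$, for instance $\exp(-n^{1/3})$, is inherited by the greedy strategy after time is rescaled by $A$.

On a pool of $m\ge2$ inputs with uniform $\mu$, we may take $\Lambda=\sqrt m$ and $M(\varepsilon)=m$ for any model. For fixed $K,\eta,\gamma$ and score, both acquisition functions then have
\begin{equation}\label{eq:pool}
 C=O(m),\qquad A=O(m^3\log m).
\end{equation}

\subsection{Rates for CoreMSE, CoreLog and Other Scores}

Theorem~\ref{thm:main} applies to CoreMSE, CoreLog and BALD. To obtain an explicit rate, it is enough to analyse any convenient competitor.

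\begin{corollary}[Explicit rates]\label{cor:rates}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] For every prior and every $t\ge A$, $\E\,Q(L_t)\le2bdC/\lfloor t/A\rfloor$.
\item[(ii)] If $\Theta$ is finite and the model is identifiable, there are $c_1,c_2>0$, independent of the prior, such that
\[
 \E_{\theta_r}\big[1-\pi_{L_t}(\theta_r)\big]\le c_1e^{-c_2t}/\pi(\theta_r)
\]
whenever $\pi(\theta_r)>0$. Almost surely under $\theta_r$, $\limsup_t t^{-1}\log(1-\pi_{L_t}(\theta_r))\le-c_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\E\,Q(L_t)$ is nonincreasing, it is at most $CQ^*_{\lfloor t/A\rfloor}(\pi)$ for $t\ge A$. We bound $Q_n^*$ by drawing the queries independently from $\mu$.

(i) Let $v_n$ be the expected value of $V$ after $n$ such queries. Lemma~\ref{lem:query}(i) and Jensen's inequality give $v_{n+1}\le v_n-v_n^2/(2d)$. So $1/v_{n+1}\ge1/v_n+1/(2d)$ as long as $v_{n+1}>0$. Hence $v_n\le2d/n$ and $Q_n^*\le2bd/n$.

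(ii) We may assume $|\Theta|\ge2$. Let $\rho<1$ be the largest Hellinger affinity between the laws of $(x,y)$ under two distinct parameters. Markov's inequality for the square root of the likelihood ratio shows that maximum likelihood errs with probability at most $|\Theta|\rho^n$. The posterior mean minimises squared error and $\|g\|^2\le2$, so $Q_n^*\le2b|\Theta|\rho^n$. With $\delta=\min_{\theta\ne\theta'}\|f_\theta-f_{\theta'}\|>0$, the greedy strategy satisfies
\[
 \delta^2\pi(\theta_r)\,\E_{\theta_r}\big[1-\pi_{L_t}(\theta_r)\big]\le2\,\E V(L_t)\le\frac2a\,\E\,Q(L_t).
\]
This gives the first claim, after enlarging $c_1$ to cover $t<A$. The second follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

Without a floor or bounded curvature, Section~\ref{sec:hard} shows that \eqref{eq:main} can fail. A standard telescoping argument, in the spirit of \cite{kujala,bect}, still makes the convergence of BEMPS uniform over priors. Put $\osc G=\max G-\min G$ and, for $0<\delta\le1$,
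\[
 \omega(\delta)=\min\Big\{\tfrac12G(p)+\tfrac12G(q)-G\big(\tfrac{p+q}2\big):p,q\in\cP,\ |p-q|\ge\delta\Big\}.
\]
Compactness and strict convexity give $\omega(\delta)>0$.

\begin{proposition}[Arbitrary scores]\label{prop:any}
For any tame model, with or without a floor, and any continuous strictly convex $G$, $\gamma$-greedy BEMPS satisfies
\[
 \big(\E\,V(L_t)\big)^2\le d\delta^2+\frac{2d\,\osc G}{\gamma\,t\,\omega(\delta)}\qquad(0<\delta\le1)
\]
for every prior. If the model is identifiable and $\pi(\theta_r)>0$, then $\pi_{L_t}(\theta_r)\to1$ almost surely under $\theta_r$.
\end{proposition}

\begin{proof}
Let $Z'$ be an independent copy of $Z\in\cP$. Since $|Z-Z'|^2\le2$,
\[
 J_G(Z)\ge\E\,G(Z)-\E\,G\big(\tfrac{Z+Z'}2\big)\ge\omega(\delta)\Pr(|Z-Z'|\ge\delta)\ge\omega(\delta)\big(\Var Z-\delta^2/2\big).
\]
By Lemma~\ref{lem:query}(i), round $j+1$ lowers $\E\,Q$ by at least $\frac12\gamma\omega(\delta)\big(\E[V(L_j)^2]/d-\delta^2\big)$. Sum over $j<t$, and use $Q\le\osc G$ and $\E[V(L_j)^2]\ge(\E V(L_t))^2$. This proves the bound.

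It follows that $\bar f_{L_t}\to f_\theta$ in mean square, so $f_\theta$ is almost surely a function of the infinite history. By identifiability, so is the indicator of $\{\theta=\theta_r\}$. L\'evy's zero--one law completes the proof.
\end{proof}

\subsection{Diverse Batches}

Consider a pool of $m$ inputs with uniform $\mu$. The batch rule of \cite{tan23} represents an input $x$ by the vector $v_x\in[0,\infty)^m$ with entries $J_G(\bar f_{L\cup(x,y)}(x'))$, $x'\in\X$. Thus $\Delta Q(x|L)=|v_x|_1/m$. The rule keeps a top-scoring subset of the pool, clusters its vectors by $k$-means into $B$ nonempty groups, and acquires one representative per group. We take each representative from its own cluster, as described in the experiments of \cite{tan23}.

Call a clustering \emph{stable} if moving a single point to another cluster cannot lower the within-cluster sum of squares. Optimal clusterings are stable, and so are those at which Hartigan's method stops \cite{hartigan}.

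\begin{proposition}[Diverse batches are greedy]\label{prop:batch}
If $B\ge2$ and the clustering is stable, then any choice of one member per cluster is $\gamma$-greedy for BEMPS with $\gamma=1/(2m^{5/2})$.
\end{proposition}

\begin{proof}
Let cluster~1 contain a maximiser $x^*$ of $\Delta Q$, and let cluster~2 be any other cluster. Denote their sizes by $n_i$, their means by $c_i$, and the vectors of their representatives by $w_i$. If $n_1\ge2$, stability under moving $w_1$ says that
\[
 \frac{n_1}{n_1-1}|w_1-c_1|^2\le\frac{n_2}{n_2+1}|w_1-c_2|^2 .
\]
Since $n_1+n_2\le m$, it follows that
\[
 |w_1-c_1|\le(1-1/m)\big(|w_1-w_2|+|w_2-c_2|\big).
\]
This is trivially true if $n_1=1$, and it also holds with the indices exchanged. Hence $\max_i|w_i-c_i|\le(m-1)|w_1-w_2|$, and so $|c_1|\le2m\max_i|w_i|$. All entries are nonnegative, so
\[
 |v_{x^*}|_1\le m|c_1|_1\le m^{3/2}|c_1|\le2m^{5/2}\max_i|w_i|_1 .\qedhere
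\]
\end{proof}

Theorem~\ref{thm:main} therefore covers this rule, which uses $BAn$ labels in $An$ rounds.

\subsection{Ensembles and Networks}\label{sec:tame}

\begin{proposition}[Tame models]\label{prop:tame}
A model is tame in each of the following cases.
\begin{enumerate}
\item[(i)] $\X$ is finite and $\mu$ gives positive mass to every input.
\item[(ii)] $\Theta$ is finite and $\|f_\theta-f_{\theta'}\|>0$ for $\theta\ne\theta'$.
\item[(iii)] $\Theta$ and $\X$ are compact subsets of Euclidean spaces, $\mu$ has support $\X$, and $(\theta,x)\mapsto f_\theta(x)$ extends to a real-analytic map on a neighbourhood of $\Theta\times\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) the normalised differences form a bounded set in a finite-dimensional space. In (ii) they form a finite set.

For (iii), let $\mathcal C$ be the Banach space of continuous maps $\X\to\R^K$ with norm $\|\cdot\|_\infty$. Every nonzero $g\in\mathcal C$ has $\|g\|>0$, because $\mu$ has full support. For $z=(\theta,\theta')$ put $F(z)=f_\theta-f_{\theta'}$. Take $z_i\in\Theta^2$ with $F(z_i)\ne0$. We must find a subsequence along which $F(z_i)/\|F(z_i)\|$ converges in $\mathcal C$. We may assume $z_i\to z_0$.

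The model extends holomorphically to a complex neighbourhood of $\Theta\times\X$. By Cauchy's estimates, $F$ is a convergent power series near $z_0$ with coefficients in $\mathcal C$. So $\ell\circ F$ is analytic near $z_0$ for every $\ell$ in the dual space $\mathcal C^*$. The ring of real-analytic germs at $z_0$ is Noetherian. The ideal generated by all the germs $\ell\circ F$ is therefore generated by finitely many of them, say $h_j=\ell_j\circ F$ for $j\le J$. Write $h=(h_1,\dots,h_J)$, and note that $|h(z)|\le c\|F(z)\|_\infty$ for a constant $c>0$.

For large integers $N$, let $\mathcal A_N$ be the set of $\ell\in\mathcal C^*$ for which there is $w\in\R^J$ with $|w|\le N$ and
\begin{equation}\label{eq:baire}
 |\ell(F(z))-\langle w,h(z)\rangle|\le N\,|z-z_0|\,|h(z)|\qquad\text{whenever }|z-z_0|<1/N .
\end{equation}
Every $\ell$ lies in some $\mathcal A_N$: write $\ell\circ F=\sum_jq_jh_j$ with analytic germs $q_j$, and take $w=q(z_0)$. Each $\mathcal A_N$ is closed, convex and symmetric. By Baire's theorem, one of them contains a ball about the origin. After rescaling, \eqref{eq:baire} holds on one fixed neighbourhood of $z_0$ for all $\ell$ of norm at most one, with a fixed constant $N'$ as the factor on the right and with $|w|\le N'$.

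In particular $h(z_i)\ne0$ for large $i$, since $F(z_i)\ne0$. Pass to a subsequence along which $u_i=h(z_i)/|h(z_i)|$ converges. Taking the supremum over $\ell$ gives
\[
 \left\|\frac{F(z_i)}{|h(z_i)|}-\frac{F(z_j)}{|h(z_j)|}\right\|_\infty\le N'\big(|u_i-u_j|+|z_i-z_0|+|z_j-z_0|\big).
\]
Thus $F(z_i)/|h(z_i)|$ converges in $\mathcal C$ to some $\phi$, and $\|\phi\|_\infty\ge1/c$. Hence $\|\phi\|>0$ and $F(z_i)/\|F(z_i)\|\to\phi/\|\phi\|$.
\end{proof}

Case (iii) includes softmax networks of any depth with analytic activations, such as tanh or GELU, on compact sets of weights and inputs. They have a floor by compactness. So Theorem~\ref{thm:main} holds for every prior on their weights, even where the Fisher information is singular.

\section{Sampling Behaviours on Hard Priors}\label{sec:hard}

We now examine which parts of Theorem~\ref{thm:main} are necessary. All our examples use one mechanism. A \emph{decoy} input has a small uncertainty that takes very long to resolve. It draws the queries away from \emph{hidden} inputs, whose uncertainty comes from rare events that are quick to detect.

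\subsection{Acquisition in the Presence of a Decoy}

Let $\mu$ be uniform on $m\ge2$ inputs, and let $0<\eta\le1/(2K)$. Fix $p\in\cP_{2\eta}$ and a unit vector $u$ whose entries sum to zero. For $|t|\le\eta$ we have $p+tu\in\cP_\eta$. Define
\begin{gather*}
 \psi(t)=G(p+tu),\qquad D_h\psi(t)=\psi(t+h)+\psi(t-h)-2\psi(t),\\
 \Br(t',t)=\psi(t')-\psi(t)-\psi'_+(t)(t'-t)\ge0,
\end{gather*}
where $\psi'_+$ is the right derivative.

Give each input the class probabilities $p+tu$, with its own independent random $t$. The inputs remain independent under the posterior. Thus $mQ$ is the sum of the \emph{local risks} $\E\psi(t)-\psi(\E t)$, and a label affects only its own input.

Suppose that at input $x$ the posterior of $t$ has mean $\bar t$ and variance $v$, with $|\bar t|+v/\eta<\eta$. The label $y$ moves the mean by $Z=vu_y/(p_y+\bar tu_y)$. Hence $|Z|\le v/\eta$ and $\E Z_+=\E Z_-=v|u|_1/2\ge v/2$. It follows that
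\begin{equation}\label{eq:gain}
 D_{v/2}\psi(\bar t)\le m\,\Delta Q(x|L)=\E\psi(\bar t+Z)-\psi(\bar t)\le\tfrac12D_{v/\eta}\psi(\bar t).
\end{equation}
For the upper bound, compare $\psi$ with its chord over $[\bar t-v/\eta,\bar t+v/\eta]$. For the lower bound, the convex function $\varphi(z)=\Br(\bar t+z,\bar t)$ is nonnegative and vanishes at $0$. Write $\varphi(Z)=\varphi(Z_+)+\varphi(-Z_-)$ and apply Jensen's inequality to each term.

For a small parameter $h>0$ we use one decoy and $m-1$ hidden inputs.
\begin{itemize}
\item At the decoy, $t=t_0\pm\sigma$ with equal probabilities, where $\sigma^2=sh$. The numbers $|t_0|<\eta/4$ and $s>0$ are fixed.
\item At a hidden input, $t=t_1+(1-\varepsilon)\delta$ with probability $\varepsilon$, and $t=t_1-\varepsilon\delta$ otherwise. Here $0<|\delta|\le\eta/2$ is fixed, $t_1\in[-\eta/4,\eta/4]$ may depend on $h$, and $\varepsilon<1/2$ solves $\varepsilon(1-\varepsilon)\delta^2=\eta h$. The mean is $t_1$ and the variance is $\eta h$.
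\end{itemize}
Their initial local risks $R_0$ and $R_1$ satisfy
\begin{equation}\label{eq:risks}
 R_0=\tfrac12D_\sigma\psi(t_0),\qquad R_1=\E\Br(t,t_1)\ge\frac{\eta h}{\delta^2}\Br\big(t_1+(1-\varepsilon)\delta,\,t_1\big).
\end{equation}

\begin{lemma}[Effect of a decoy]\label{lem:decoy}
Fix an integer $A\ge1$ and let $n=\lceil h^{-1/4}\rceil$. Then $mQ_n^*\le R_0+o(h)$ as $h\to0$. If
\begin{equation}\label{eq:trap}
 \min_{|t-t_0|\le\sigma}D_{3sh/8}\psi(t)>\tfrac12D_h\psi(t_1)
\end{equation}
for all small $h$, then exact BEMPS has $m\,\E\,Q(L_{An})\ge(m-1)R_1$ for all small $h$.
\end{lemma}

\begin{proof}
A competitor can give $\lfloor n/(m-1)\rfloor$ labels to each hidden input. The two candidates there are a fixed distance $|\delta|$ apart, so by Hoeffding's inequality the Bayes error of testing them is $O(e^{-cn})$ for some $c>0$. The function $\psi$ is Lipschitz on $[-3\eta/4,3\eta/4]$. Hence posterior weights $w,1-w$ leave a local risk $O(\min(w,1-w))$. The mean of $\min(w,1-w)$ is the Bayes error, which is $o(h)$. This proves the first claim.

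One label changes the log odds at the decoy by at most $2\sigma/\eta$, and $An\sigma\to0$. So for small $h$ the posterior variance of the decoy stays above $3sh/4$ for $An$ rounds, whatever the labels are. Its mean stays within $\sigma$ of $t_0$. By \eqref{eq:gain} and \eqref{eq:trap}, the decoy then has a strictly larger acquisition value than an unqueried hidden input. By induction no hidden input is queried, which proves the second claim.
\end{proof}

\subsection{Which Scores Give the Optimal Rate}

\begin{theorem}[Characterisation of scores]\label{thm:iff}
For a continuous strictly convex $G$ on $\cP$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has bounded curvature on $\cP_\eta$ for every $\eta>0$.
\item[(ii)] For every tame model with a floor, exact BEMPS satisfies \eqref{eq:main} for some $A$ and $C$.
\item[(iii)] For every $\eta>0$ there are $A$ and $C$ such that exact BEMPS satisfies \eqref{eq:main} on a uniform pool of two inputs, for all priors on $\cP_\eta\times\cP_\eta$ supported on at most four points.
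\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), and Proposition~\ref{prop:tame}(i) gives (ii)$\Rightarrow$(iii).

Assume (iii), and fix $\eta\le1/(2K)$ with its constants $A,C$. We show that $G$ has bounded curvature on $\cP_{2\eta}$. Take $p,u,\psi$ as above, and let $T=(-\eta/4,\eta/4)$. The constants $\alpha,\beta_0,\beta_1$ below do not depend on $p$ or $u$.

Call $t$ \emph{regular} if the increasing function $\psi'_+$ has a finite derivative $\psi''(t)$ there. By Lebesgue's theorem almost every $t$ is regular, and $\psi'_+(t')-\psi'_+(t)\ge\int_t^{t'}\psi''$ for $t<t'$. At a regular point,
\[
 \Br(t+w,t)=\tfrac12\psi''(t)w^2+o(w^2),\qquad D_w\psi(t)=\psi''(t)w^2+o(w^2).
\]
Suppose that $t_0\in T$ is regular and that \eqref{eq:trap} holds for small $h$. Lemma~\ref{lem:decoy} with $m=2$ and assumption (iii) give $R_1\le CR_0+o(h)$. By \eqref{eq:risks},
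\begin{equation}\label{eq:test}
 \limsup_{h\to0}\frac\eta{\delta^2}\Br\big(t_1+(1-\varepsilon)\delta,\,t_1\big)\le\frac C2\,s\,\psi''(t_0).
\end{equation}

\emph{Lower bound on the curvature.} Let $t_0\in T$ be any regular point. Take $s=8/3$ and $\delta=\eta/2$, and let $t_1$ minimise $D_h\psi$ over $[-\eta/4,\eta/4]$. The minimum is positive by strict convexity, so \eqref{eq:trap} holds for small $h$. With $w=(1-\varepsilon)\delta\ge\eta/4$, convexity gives
\[
 \Br(t_1+w,t_1)\ge\psi(t_1+w)+\psi(t_1)-2\psi(t_1+w/2)\ge2\omega(\eta/4).
\]
Now \eqref{eq:test} yields $\psi''(t_0)\ge\alpha:=6\omega(\eta/4)/(C\eta)$. This holds almost everywhere on $T$, so $\psi(t)-\alpha t^2/2$ is convex on $T$.

\emph{Upper bound on the curvature.} Convexity on $[-\eta,\eta]$ gives $|\psi'_+|\le2\osc G/\eta$ on $T$. Hence $\int_T\psi''\le4\osc G/\eta$, and some regular $t_0\in T$ has $\psi''(t_0)\le\beta_0:=8\osc G/\eta^2$. Fix this $t_0$.

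Let $t_1\in T$ be any regular point, and take $s=2\sqrt{\psi''(t_1)/\alpha}$. For small $h$, the left side of \eqref{eq:trap} is at least $\alpha(3sh/8)^2=\frac9{16}\psi''(t_1)h^2$. The right side is $(\frac12+o(1))\psi''(t_1)h^2$. So \eqref{eq:trap} holds, and \eqref{eq:test} gives
\[
 \Br(t_1+\delta,t_1)\le\beta_1\delta^2\sqrt{\psi''(t_1)}\quad\text{for }0<|\delta|\le\eta/2,\qquad\beta_1:=\frac{C\beta_0}{\eta\sqrt\alpha}.
\]
Dividing by $\delta^2$ and letting $\delta\to0$ shows that $\sqrt{\psi''(t_1)}\le2\beta_1$. Substitute this bound and add the inequalities for $\delta$ and $-\delta$. We get $D_\delta\psi(t_1)\le4\beta_1^2\delta^2$ for regular $t_1\in T$, and by continuity for all $t_1\in T$. Thus the continuous function $2\beta_1^2t^2-\psi(t)$ is midpoint convex on $T$, and hence convex.

The function $|p+tu|^2-t^2$ is affine in $t$. So $G-\frac\alpha2|\cdot|^2$ and $2\beta_1^2|\cdot|^2-G$ are locally convex along every segment in $\cP_{2\eta}$. They are therefore convex on $\cP_{2\eta}$.
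\end{proof}

For two classes, $G(p)=(p_1-\frac12)^4$ is too flat at one point and $G(p)=|p_1-\frac12|^{3/2}$ is too sharply curved. Both define strictly proper scores for which BEMPS converges, by Proposition~\ref{prop:any}. Neither satisfies \eqref{eq:main}.

\subsection{Dependence on the Pool and the Floor}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $A\ge1$ be any integer.
\begin{enumerate}
\item[(i)] Let $\eta\le1/(2K)$, and let $G$ have curvature bounds $a,b$ on $\cP_\eta$. Suppose exact BEMPS or exact BALD satisfies \eqref{eq:main} on a uniform pool of $m$ inputs, for all priors on $\cP_\eta^m$. Then
\[
 C\ge\frac\eta2\Big(\frac ab\Big)^{3/2}(m-1).
\]
\item[(ii)] Without a floor, exact CoreMSE satisfies \eqref{eq:main} for no finite $C$, even with two inputs and two classes.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $t_0=t_1=0$, $\delta=\eta/2$ and $s=2\sqrt{b/a}$. The left side of \eqref{eq:trap} is at least $2a(3sh/8)^2=\frac98bh^2$, and the right side is at most $bh^2$. Also $R_1\ge a\eta h$ and $R_0\le bsh$. Lemma~\ref{lem:decoy} gives $(m-1)a\eta\le Cbs$, which is the claim for BEMPS.

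For BALD, the decoy has acquisition value at least $\frac12\cdot\frac34sh\ge\frac34h$ during the first $An$ rounds. An unqueried hidden input has value at most $\eta h/(2\eta)=h/2$. So BALD also queries only the decoy, and the same bound follows.

(ii) At the first input, let the probability of class~1 be $3/4$ with prior probability $\varepsilon$, and $1/4$ otherwise. At the second, independently, let it be $0$ or $w=\varepsilon^{3/5}$ with equal prior probabilities. If such a probability has posterior mean $\bar p$ and variance $v$, its input contributes $v$ to $Q$ and has acquisition value $v^2/(\bar p(1-\bar p))$.

Let $n=\lceil\varepsilon^{-1/4}\rceil$ and $\varepsilon\to0$, so that $Anw\to0$. While unqueried, the first input has acquisition value of order $\varepsilon^2$. During the first $An$ rounds, and until it returns class~1, the second input has value of order $w^3=\varepsilon^{9/5}$, which is larger. So with probability at least $1-Anw$ the first input is never queried, and $\E\,Q(L_{An})$ is at least a constant times $\varepsilon$. Spending all $n$ labels on the first input gives $Q_n^*\le w^2/4+O(e^{-cn})=O(\varepsilon^{6/5})$ for some $c>0$. The ratio is unbounded.
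\end{proof}

Together, \eqref{eq:pool} and Proposition~\ref{prop:sharp}(i) show that the best risk factor on a uniform pool of $m$ inputs has order exactly $m$.

\section{Conclusion}

We strengthened the convergence theorem for BEMPS and BALD to a guarantee at every budget and for every prior: up to constant factors in labels and in risk, looking one step ahead is as good as optimal planning. The guarantee covers approximate maximisation, diverse batches and singular analytic networks. For BEMPS it holds precisely for the scores of bounded curvature, which include those behind CoreMSE and CoreLog.

Some limitations remain. We determined the order of the risk factor $C$ on finite pools, but we do not claim that the label factor $A$ is sharp, and for networks the constants $\Lambda$ and $M(\cdot)$ come from a nonconstructive argument. The theorem concerns Bayes risk with exact posteriors under a correctly specified prior, so it does not cover ensembles that are retrained after each round. It also bounds only the loss caused by myopia, and does not show that greedy acquisition improves on random sampling.

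\end{document}
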